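# Uniform Generalization, Side Information, and the Limits of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm generalizes uniformly at rate $\epsilon$ if its expected generalization risk is at most $\epsilon$ for every distribution and every bounded loss. Alabdulmohsin (2016) argued that this property is robust: appending a side hypothesis with $n$ values should raise the risk to at most $O(n\epsilon)$, plus a sampling term. We determine the true worst case for all sample sizes $m\ge\epsilon^{-2}$. It is $\Theta(\min\{1,n^{1/4}\sqrt\epsilon\})$, so the linear bound is false for small $n$ and far too pessimistic for large $n$. We then find a discontinuous transition. With $c\log(1/\epsilon)$ nats of side information, the worst risk tends to $0$ if $c<2$ and to $1-1/c$ if $c>2$. Finally, we compute the asymptotically exact price of a conditional mutual information budget. All the lower bounds come from algorithms that hide their sample in one of many random sets.

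## 1 Introduction

A training sample is seldom used only once. After a hypothesis $H$ is learned from $S_m=(Z_1,\dots,Z_m)$, the same data may be consulted to choose a threshold, a pruning level or an evaluation metric. The outcome is a *side hypothesis* $K$, and we would like a guarantee for $H$ to carry over to $(H,K)$.

We study this question for uniform generalization (Alabdulmohsin, 2015). Let the observations be i.i.d. from $p$, and let $Z_{trn}$ be a uniformly chosen member of $S_m$. The *variational information* $\mathcal J(X;Y)$ is the total variation distance between the law of $(X,Y)$ and the product of its marginals.

**Definition 1 (Uniform Generalization).** An algorithm has *rate* $\epsilon$ at sample size $m$ if $\mathcal J(Z_{trn};H)\le\epsilon$ for every distribution $p$ on its domain.

**Definition 2 (Robustness Profiles).** Let $\mathcal R_m(\epsilon,n)$ be the supremum of $\mathcal J(Z_{trn};(H,K))$ over all domains, algorithms of rate $\epsilon$, distributions $p$, and side hypotheses with at most $n$ values. Define $\mathcal R^I_m(\epsilon,b)$ in the same way, with the condition on the number of values replaced by $I(S_m;K\mid H)\le b$.

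The robustness theorem of Alabdulmohsin (2016, Theorem 3), from which that paper derives its concentration bound, asserts that
$$\mathcal R_m(\epsilon,n)\le\Big(1+\frac n2\Big)\epsilon+\sqrt{\frac{\log n}{2m}}.\tag{1}$$

We find the correct answer when $m\ge\epsilon^{-2}$. This range includes the usual rate $\epsilon=m^{-1/2}$.

1. For $n\ge2$, we have $\mathcal R_m(\epsilon,n)=\Theta(\min\{1,n^{1/4}\sqrt\epsilon\})$. Generalization therefore survives $o(\epsilon^{-2})$ values, which is twice as many bits as (1) would allow.
2. If $n=\epsilon^{-c+o(1)}$ and $\epsilon\to0$, then $\mathcal R_m(\epsilon,n)$ tends to $0$ for $c<2$ and to $1-1/c$ for $c>2$.
3. Uniformly in $b\ge1$, we have $\mathcal R^I_m(\epsilon,b)=(1+o(1))\,\kappa\big(b/\log(1/\epsilon)\big)$, where
$$\kappa(c)=\begin{cases}c/4,&0\le c\le2,\\ 1-1/c,&c\ge2.\end{cases}$$

Sections 2 to 4 give the notation and background. Section 5 states the upper bounds, their implications and the matching examples. All proofs are in the appendices.

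## 2 Terminology and Notation

Spaces are standard Borel and logarithms are natural. An algorithm is a Markov kernel from $S_m$ to $H$, and a side hypothesis is drawn from any kernel given $(S_m,H)$. The letter $C$ denotes absolute constants, and $C_t$ denotes constants depending only on $t$.

A *parametric loss* is a function $f:\mathcal Z\to[0,1]$ determined by $H$. We write $\hat S$ for the empirical distribution of $S_m$ and $pf$ for the mean of $f$ under $p$. The *gap* of $f$ is $G(f)=\hat Sf-pf$.

We will often use the *supersample experiment of size $N$*. Draw $W_1,\dots,W_N$ i.i.d. from $p$, and let $P$ be their empirical distribution. Draw independent uniform indices $I_1,\dots,I_m\in[N]$, and run the algorithm on $Z_i=W_{I_i}$. Then:

- Given $W$, the sample is i.i.d. from $P$.
- Given $(I,S_m,H)$, the unused points $W_l$ are i.i.d. from $p$.
- Given that the indices are distinct, $(S_m,H)$ has its usual law under $p$.

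## 3 Related Work

The quantity in Definition 1 also appears as learning capacity (Alabdulmohsin, 2020) and as distributional generalization (Kulynych et al., 2022).

The closest negative result is due to Harutyunyan et al. (2022). For one fixed distribution, they construct a hypothesis that is independent of each observation but has a constant gap with constant probability. Appending the sign of that gap gives a constant risk, so no robustness theorem can hold one distribution at a time. Their example does not address algorithms that satisfy Definition 1 for all $p$. Frey et al. (2026) prove a related impossibility for blocks of observations. Nissim et al. (2018) show that post hoc generalization can be lost by composing $O(\log m)$ algorithms. Our examples borrow a device from Nissim et al. and Harutyunyan et al.: ignore any sample that contains a repeated point.

The standard ways of accounting for side information are description length (Dwork et al., 2015) and mutual information (Russo and Zou, 2016). The first is a union bound. Combined with Lemma 1 below, it controls the risk only for $n\ll1/\epsilon$. The second needs a bound on $I(S_m;H)$, which we do not assume.

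Our proofs adapt several known ideas. Theorem 1 uses a total variation form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), under a Dirichlet prior. Elder (2016) used such priors in adaptive data analysis. Lemma 1 is in the spirit of fingerprinting arguments (Bun et al., 2017) and of the supersample bound in the appendix of Harutyunyan et al. (2022). Our Gaussian comparison uses the smooth maximum as in Chatterjee (2005). The analysis of our examples is a soft-covering argument (Wyner, 1975; Yagli and Cuff, 2019), made uniform over all data distributions.

## 4 Uniform Generalization

### 4.1 Previous Results

By the dual description of total variation,
$$\mathcal J(Z_{trn};H)=\sup_f\mathbb E\,G(f),\tag{2}$$
where $f$ ranges over parametric losses. Randomized post-processing of $H$ cannot increase this quantity (Alabdulmohsin, 2015).

We do not use (1) or the concentration bound deduced from it. The proof of (1) establishes an estimate for a hypothesis independent of the sample, then applies it to a hypothesis that depends on the sample. Corollary 1 shows that the statement itself fails.

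### 4.2 Side Hypotheses vs. Lists of Losses

If $K\in[n]$, a loss determined by $(H,K)$ is the $K$th entry of a list $f_1,\dots,f_n$ of losses determined by $H$. Hence
$$\mathcal J(Z_{trn};(H,K))\le\sup_{f_1,\dots,f_n}\mathbb E\max_jG(f_j).\tag{3}$$
We state our first two upper bounds for such lists.

## 5 Robustness of Uniform Generalization

### 5.1 The Fourth-Root Bound

Suppose that $p$ is perturbed slightly at random, and that fresh observations from the perturbed distribution are revealed one at a time. Each of them moves the posterior of $Z_{trn}$ by an amount governed by the posterior covariance of $\hat S$. Uniform generalization limits the total movement, and this controls the covariance in a norm of Hilbert–Schmidt type. The trace over $n$ directions then costs a factor $\sqrt n$, where a union bound would cost $n$.

**Theorem 1.** *For every algorithm of rate $\epsilon$, every $p$ and every list of $n$ parametric losses,*
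$$\mathbb E\max_j|G(f_j)|\le60\Big(n^{1/4}\sqrt\epsilon+\sqrt{n/m}\Big).$$

### 5.2 Large Gaps

Theorem 1 says nothing once $n\ge\epsilon^{-2}$. However, gaps above $1/2$ require still longer lists.

**Theorem 2.** *For each $t\in[1/2,1)$ there is a constant $A_t$ such that, in the setting of Theorem 1,*
$$\mathbb P\Big\{\max_jG(f_j)\ge t\Big\}\le\Big(\epsilon+\frac1m\Big)\,n^{1-t}\,e^{A_t\sqrt{\log 4n}}.$$

The proof uses a supersample to guess an overfitted entry of the list. At the best supersample size, avoiding repeated indices has probability about $n^{-t(1-t)}$. The guess then succeeds with probability about $n^{-(1-t)^2}$. The two exponents add up to $1-t$.

### 5.3 Implications

Alabdulmohsin (2016) relates uniform generalization to the information budgets of Russo and Zou (2016). Together, our two theorems bound the effect of a budget spent after $H$ is released.

**Theorem 3.** *As $\epsilon\to0$, uniformly in $m\ge\epsilon^{-2}$ and $b\ge1$,*
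$$\mathcal R^I_m(\epsilon,b)\le(1+o(1))\,\kappa\Big(\frac b{\log(1/\epsilon)}\Big).$$

### 5.4 Tightness Result

Our examples output $n$ random subsets of the domain, with the sample planted in one of them. The side hypothesis says which one.

**Theorem 4.** *Let $m,n\ge1$ and $\xi>0$. In each of the following cases there are a finite domain, an algorithm and a side hypothesis $K$ such that $\mathcal J(Z_{trn};(H,K))\ge t-\xi$ under the uniform distribution.*

*(a) $t\in[1/2,1)$, the algorithm has rate $C_t\,n^{-(1-t)}$, and $K$ has $n$ values.*

*(b) $t\in(0,1/2]$, the algorithm has rate $Ct^2/\sqrt n$, and $K$ has $2n$ values.*

*The constants do not depend on $m$, $n$ or $\xi$.*

**Corollary 1.** *Assume $m\ge\epsilon^{-2}$, and take limits as $\epsilon\to0$.*

1. *For all $n\ge2$, $\mathcal R_m(\epsilon,n)$ is within absolute constant factors of $\min\{1,n^{1/4}\sqrt\epsilon\}$.*
2. *If $\log n/\log(1/\epsilon)\to c$, then $\mathcal R_m(\epsilon,n)\to0$ for $c<2$, and $\mathcal R_m(\epsilon,n)\to1-1/c$ for $c>2$. If $n=\lceil\lambda\epsilon^{-2}\rceil$ for a sufficiently large constant $\lambda$, then $\mathcal R_m(\epsilon,n)\to1/2$.*
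3. *The bound of Theorem 3 is an asymptotic equality, uniformly in $b\ge1$.*

Take $\epsilon=m^{-1/2}$ for illustration. One bit can raise the risk to order $m^{-1/4}$, contradicting (1). The worst risk is still below $0.01$ after $\log_2m-O(1)$ bits, and it reaches $1/2$ after $\log_2m+O(1)$ bits. Reaching $0.9$ takes $(5+o(1))\log_2m$ bits. One nat of conditional mutual information can produce a risk of $(1+o(1))/(2\log m)$, and no more.

## 6 Conclusions

The threshold at which side information can destroy uniform generalization is $2\log_2(1/\epsilon)$ bits. Below it, the worst risk follows a fourth-root law in the number of values. At the threshold the limiting risk jumps to $1/2$, and it approaches $1$ only slowly afterward. Theorems 1, 2 and 4 hold for every sample size, but we have matched them only for $m\ge\epsilon^{-2}$. The full profile for smaller samples remains open.

## Appendix A. Proof of Theorem 1

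Put $\delta=\epsilon+\sqrt n/m$. It suffices to prove the bound $60n^{1/4}\sqrt\delta$, and we may assume $\delta\le1$.

We may also assume that $p$ has finite support, which we take as the domain. For general $p$, apply the finite case to $P$ in the supersample experiment and let $N\to\infty$. The indices are distinct with probability tending to one, and $\mathbb E\max_j|Pf_j-pf_j|\to0$.

**Step 1: A potential.** Draw $P\sim\mathrm{Dirichlet}(m^2p)$. Given $P$, draw $S_m$ and $Z'_1,Z'_2,\dots$ i.i.d. from $P$, and run the algorithm on $S_m$. Define
$$\mathcal F_k=\sigma(H,Z'_1,\dots,Z'_k),\qquad s_k=\mathbb E[\hat S\mid\mathcal F_k],\qquad a_k=\mathbb E[P\mid\mathcal F_k].$$
Given $P$, the $Z'_i$ are independent of $(S_m,H)$. Jensen's inequality and Definition 1, applied to each value of $P$, give
$$\mathbb E\|s_k-a_k\|_1\le\mathbb E\big\|\mathbb E[\hat S\mid P,H]-P\big\|_1\le2\epsilon.\tag{4}$$

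Let $\phi(x)=|x|-\delta\log(1+|x|/\delta)$. Then $0\le\phi(x)\le|x|$ and $\phi''(x)=\delta/(\delta+|x|)^2$. Set
$$U_k=\sum_za_k(z)\,\phi\Big(\frac{s_k(z)}{a_k(z)}-1\Big).$$
By (4), $0\le\mathbb EU_k\le2\epsilon$. Hence for some $0\le k<m^2$, the increment $\Delta=\mathbb E[U_{k+1}\mid\mathcal F_k]-U_k$ satisfies
$$\mathbb E\Delta\le2\delta/m^2.\tag{5}$$
Fix this $k$, drop the subscripts, and write $x(z)=s(z)/a(z)-1$.

**Step 2: The effect of one observation.** Let $\Gamma(z,z')$ be the covariance of $\hat S(z)$ and $\hat S(z')$ given $\mathcal F$. Put $T=m^2+k+m$ and $\gamma=m/T$, so that $1/(3m)\le\gamma\le1/m$.

Given $\mathcal F$ and $S_m$, the distribution $P$ is Dirichlet with total parameter $T$ and mean $\mu=a+\gamma(\hat S-s)$. Its second moments are
$$\frac{T\mu(z)\mu(z')+\mu(z)\mathbb I\{z=z'\}}{T+1}.$$
Averaging over $S_m$ gives
$$\begin{aligned}A(z,z')&:=\mathbb E[P(z)P(z')\mid\mathcal F]=a(z)a(z')+R(z,z'),\\ B(z,z')&:=\mathbb E[\hat S(z)P(z')\mid\mathcal F]=s(z)a(z')+\gamma\Gamma(z,z'),\end{aligned}$$
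where $\sum|R|\le2\gamma^2+2/(T+1)\le4/m^2$. Here and below, unmarked sums run over pairs $(z,z')$.

The next observation equals $z'$ with probability $a(z')$. In that case $a(z)$ and $s(z)$ are updated to $A(z,z')/a(z')$ and $B(z,z')/a(z')$. Thus $x(z)$ changes by $h=B/A-1-x(z)$, and
$$Ah=\gamma\Gamma-(1+x(z))R.\tag{6}$$
Since $\sum_{z'}Ah=0$, we have
$$\Delta=\sum A\,D(x(z),h),\qquad D(x,h)=\phi(x+h)-\phi(x)-\phi'(x)h.$$

Write $w=1+|x|/\delta$. For $|h|\le\delta w$ we have $\phi''(x+h)\ge1/(4\delta w^2)$. If $w|y|\le1/4$, the concave function $h\mapsto yh-D(x,h)$ therefore attains its maximum in $|h|\le\delta w$. On that interval $D(x,h)\ge h^2/(8\delta w^2)$. It follows that
$$yh\le D(x,h)+2\delta(wy)^2\quad\text{for all }h,\text{ whenever }w|y|\le\tfrac14.\tag{7}$$

**Step 3: Testing the covariance.** Let $w(z)=1+|x(z)|/\delta$ and $\Omega=\{z:|x(z)|\le1\}$. Define
$$v(z)=\mathbb I\{z\in\Omega\}\,(f_1(z),\dots,f_n(z))^\top,\qquad\Sigma=\sum_za(z)w(z)\,v(z)v(z)^\top.$$
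Put $M=\Sigma+\mathrm{Id}$ and $u(z,z')=v(z)^\top M^{-1}v(z')$. Then $|u|\le n$, and
$$\sum a(z)a(z')w(z)w(z')\,u^2=\operatorname{tr}\big((M^{-1}\Sigma)^2\big)\le n.\tag{8}$$
Choose
$$y(z,z')=\lambda\,u(z,z')\,\frac{w(z')}{w(z)+w(z')},\qquad\lambda=\frac1{8m\sqrt n}.$$
This function vanishes outside $\Omega\times\Omega$, and $w\le2/\delta$ on $\Omega$. Consequently,
$$|y|\le\frac\delta8,\qquad w(z)|y|\le\frac14,\qquad(w(z)y)^2\le\frac{\lambda^2}4u^2w(z)w(z').$$
Because $u$ and $\Gamma$ are symmetric, $\sum y\Gamma=\frac\lambda2\sum u\Gamma$. Multiply (7) by $A$, sum, and use (6) and (8):
$$\frac{\gamma\lambda}2\sum u\Gamma\le\Delta+2\delta\Big(\frac{\lambda^2n}4+\frac1{16}\sum|R|\Big)+\frac\delta4\sum|R|\le\Delta+\frac{2\delta}{m^2}.$$

Let $\zeta=\sum_z(\hat S(z)-s(z))v(z)$. Then $\sum u\Gamma=\mathbb E[\zeta^\top M^{-1}\zeta\mid\mathcal F]$, so (5) gives
$$\mathbb E\,\zeta^\top M^{-1}\zeta\le192\sqrt n\,\delta.$$
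For each $j$ we have $\zeta_j^2\le M_{jj}\,\zeta^\top M^{-1}\zeta$ and $M_{jj}\le2+\|s-a\|_1/\delta$. By (4), the last expression has mean at most $4$. The Cauchy–Schwarz inequality yields
$$\mathbb E\max_j|\zeta_j|\le28\,n^{1/4}\sqrt\delta.$$

**Step 4: Returning to $p$.** Decompose
$$\hat Sf_j-pf_j=\zeta_j+(\hat S-s)(f_j\mathbb I_{\Omega^c})+(s-a)f_j+(a-p)f_j.$$
We bound the expected maximum absolute value of each of the last three terms.

- On $\Omega^c$ we have $s>2a$, so $s(\Omega^c)\le\|s-a\|_1$. The second term contributes at most $2\,\mathbb Es(\Omega^c)\le4\epsilon$.
- The third term contributes at most $\epsilon$, by (4).
- By Jensen's inequality, the fourth contributes at most $\mathbb E\max_j|Pf_j-pf_j|$. Given $(S_m,H)$, each $Pf_j$ has mean within $1/m$ of $pf_j$ and variance at most $1/(4m^2)$. The contribution is at most $1/m+\sqrt n/(2m)\le2\delta$.

Thus $\mathbb E\max_j|\hat Sf_j-pf_j|\le35n^{1/4}\sqrt\delta$ in the Dirichlet experiment. In that experiment, the law of $S_m$ dominates
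$$\prod_{i=0}^{m-1}\frac{m^2}{m^2+i}\;p^{\otimes m}\ \ge\ e^{-1/2}p^{\otimes m}.$$
Since $35\sqrt e<60$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

We need an estimate for a single loss and a fact about Gaussian vectors.

**Lemma 1.** *If the algorithm has rate $\epsilon$, then $\mathbb E\,G(f)^2\le16\epsilon+52/m$ for every $p$ and every parametric loss $f$.*

*Proof.* Use the supersample experiment with $N=m^2$. Put $\bar f=f-pf$, $g=\hat S\bar f$ and $X=m^{-1}\sum_l\bar f(W_l)$. Let $X_0$ be the same sum with each used $W_l$ replaced by a fresh draw. Given $(I,S_m,H)$, the variable $X_0$ is centered, has variance at most $1/4$, and has a law depending only on $H$.

Let $D$ be $m$ minus the number of distinct indices, so that $\mathbb ED\le1/2$. Then $X=X_0+g+r$, where
$$\mathbb E\big[|r|\mid I,S_m,H\big]\le\frac Dm+\frac1{2\sqrt m}.$$
In particular, $\mathbb E|X|\le3$.

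Let $\psi$ be truncation to $[-2,2]$, and put $\omega=\psi(X)-\mathbb E[\psi(X_0)\mid H]$. Given $W$, the function $(\omega f-\min\{\omega,0\})/4$ is a parametric loss. Applying (2) under $P$ gives $\mathbb E[\omega(g-X/m)]\le4\epsilon$. Hence $\mathbb E[\omega g]\le4\epsilon+12/m$.

On the other hand, $g(\psi(X_0+g)-\psi(X_0))$ is nonnegative. It equals $g^2$ when $|X_0|\le1$, an event of conditional probability at least $3/4$. Since $\psi$ is 1-Lipschitz,
$$\mathbb E[\omega g]\ge\frac34\mathbb Eg^2-\frac1{2m}-\frac{\mathbb E|g|}{2\sqrt m}\ge\frac12\mathbb Eg^2-\frac1m.$$
So $\mathbb Eg^2\le8\epsilon+26/m$. Finally, condition on distinct indices, an event of probability at least $1/2$. ∎

Write $\ell=\log4n$, and let $\Phi$ be the standard normal distribution function. Inequalities between vectors are coordinatewise.

**Fact 1** (Bakry and Ledoux, 1996; also a consequence of Caffarelli, 2000). *Let $\nu$ be a standard Gaussian measure conditioned on a convex set of positive measure. For $u\ge0$, the closed $u$-neighborhood of a Borel set $B$ has $\nu$-measure at least $\Phi(\Phi^{-1}(\nu(B))+u)$.*

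**Lemma 2.** *Let $Y\in\mathbb R^n$ be a centered Gaussian vector with variances at most $1$. There is $\theta\in\mathbb Z_{\ge0}^n$ such that, for every $j$ and every $u\ge0$,*
$$\mathbb P\{Y\le\theta,\ Y_j\ge\theta_j-1-u\}\ge\tfrac12e^{-\sqrt{2\ell}-1}\,\Phi(u-\sqrt{2\ell}).$$

*Proof.* Let $Q_\theta=\{|Y_i|\le\theta_i\text{ for all }i\}$. Choose the lexicographically first $\theta\in\mathbb Z^n_{\ge0}$ that maximizes
$$\mathbb P(Q_\theta)\exp\Big(-\frac1n\sum_i\theta_i\Big).$$
The constant vector $\lceil\sqrt{2\ell}\rceil$ defines a box of probability at least $1-2ne^{-\ell}=1/2$. Therefore $\mathbb P(Q_\theta)\ge\frac12e^{-\sqrt{2\ell}-1}$.

If $\theta_j\ge1$, lowering $\theta_j$ by one cannot increase the objective. This gives
$$\mathbb P\{|Y_j|>\theta_j-1\mid Q_\theta\}\ge1-e^{-1/n}\ge\frac1{2n}.$$
By symmetry,
$$\mathbb P\{Y_j\ge\theta_j-1\mid Q_\theta\}\ge e^{-\ell}\ge\Phi(-\sqrt{2\ell}).$$
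The last display is trivial if $\theta_j=0$. Write $Y$ as a linear image of a standard Gaussian vector. Then $Q_\theta$ is convex and $Y_j$ is 1-Lipschitz, so Fact 1 completes the proof. ∎

We now prove the theorem. Repeating entries of the list lets us assume $\ell\ge32$. We may assume
$$m\ge n^{1-t}e^{A_t\sqrt\ell},\tag{9}$$
since otherwise the bound exceeds one. The constant $A_t$ is chosen last, and is large enough that $m\ge100\ell^2$.

A loss with $pf_j>1-t$ cannot have gap at least $t$, so we replace any such loss by zero. Every $f_j$ then has variance at most $\sigma^2=t(1-t)$ under $p$.

**Step 1: Guessing an entry.** Use the supersample experiment with $N=\lfloor m^2/(2\sigma^2\ell)\rfloor$, and define
$$g_j=\hat Sf_j-pf_j,\qquad X_j=\frac1{\sigma\sqrt N}\sum_{l=1}^N\big(f_j(W_l)-pf_j\big),\qquad\alpha=\frac m{\sigma\sqrt N}.$$
Note that $\sqrt{2\ell}\le\alpha\le2\sqrt\ell$.

When the indices are distinct, $X=V+\alpha g$, where $V$ is the contribution of the $N-m$ unused points. The conditional law of $V$ depends only on $H$. Let $Y$ be centered Gaussian with the same covariance, and let $\theta=\theta(H)$ be given by Lemma 2. Whether or not the indices are distinct, let $\hat\jmath$ be the first maximizer of $X_j-\theta_j$.

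Given $W$, the function $f_{\hat\jmath}$ is a parametric loss, so Lemma 1 applies to it under $P$. Moreover, Hoeffding's inequality for the unused points gives
$$\mathbb E\max_j(Pf_j-pf_j)^2\le\frac{2m^2}{N^2}+\frac{C\ell}N\le\frac Cm.$$
Thus $\mathbb Eg_{\hat\jmath}^2\le C(\epsilon+1/m)$, and
$$\mathbb P\{g_{\hat\jmath}\ge1/\alpha\}\le C\ell\,(\epsilon+1/m).\tag{10}$$

**Step 2: The chance of a good guess.** Condition on $(I,S_m,H)$. Suppose the indices are distinct and $g_j\ge t$ for some $j$. Put $u=t\sqrt{2\ell}-4\ge0$, and consider the event
$$E=\{V\le\theta+1,\ V_j\ge\theta_j-2-u\}.$$
On $E$ we have $X_{\hat\jmath}-\theta_{\hat\jmath}\ge X_j-\theta_j\ge2$, while $V_{\hat\jmath}-\theta_{\hat\jmath}\le1$. Hence $g_{\hat\jmath}\ge1/\alpha$ on $E$.

To compare $V$ with $Y$, let $L(x)=(2\ell)^{-1}\log\sum_ie^{2\ell x_i}$, which lies between $\max_ix_i$ and $\max_ix_i+1/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
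$$F(x)=\chi\big(L(x-\theta)\big)\,\chi(\theta_j-1-u-x_j).$$
Then $F(V)\le\mathbb I_E$, and $F(Y)=1$ on the event in Lemma 2. That lemma gives
$$\mathbb EF(Y)\ge\exp\big(-(1-t)^2\ell-C\sqrt\ell\big).\tag{11}$$

The $i$th derivative of $L$ in direction $v$ is $(2\ell)^{i-1}$ times the $i$th cumulant of a variable bounded by $\|v\|_\infty$. Hence $|\partial_v^3F|\le C\ell^2\|v\|_\infty^3$.

Replace the summands of $V$ one at a time by Gaussian vectors with the same covariance. Both kinds of summand satisfy $\mathbb E\|\cdot\|_\infty^3\le C_t(\ell/N)^{3/2}$. The Taylor terms of order at most two cancel, so
$$|\mathbb EF(V)-\mathbb EF(Y)|\le C_t\ell^{7/2}N^{-1/2}\le C_t\ell^4/m.$$
By (9), this is at most half the right side of (11) once $A_t$ is large. So $E$ has conditional probability at least $\exp(-(1-t)^2\ell-C\sqrt\ell)$.

**Step 3: Combining the bounds.** The indices are distinct with probability at least
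$$\exp\Big(-\frac{m^2}{2(N-m)}\Big)\ge e^{-\sigma^2\ell-1}.$$
Given this event, $(S_m,H)$ has its law under $p$. Since $\sigma^2+(1-t)^2=1-t$,
$$\mathbb P\{g_{\hat\jmath}\ge1/\alpha\}\ge e^{-(1-t)\ell-C\sqrt\ell}\;\mathbb P_p\Big\{\max_jG(f_j)\ge t\Big\}.$$
Comparison with (10) proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Fix an algorithm of rate $\epsilon$, a distribution $p$, a side hypothesis with $I(S_m;K\mid H)\le b$, and a loss $f_{H,K}$. Write
$$g=G(f_{H,K}),\qquad\Lambda=\log\frac1\epsilon,\qquad\iota=\log\frac{dP_{K\mid S_m,H}}{dP_{K\mid H}}(K).$$

**Step 1: From a budget to a list.** For $\lambda>0$, let $n=\lceil e^\lambda\rceil$. Given $H$, draw $K_1,\dots,K_n$ i.i.d. from the fixed kernel $P_{K\mid H}$, independently of the sample. This is post-processing, so $(H,K_1,\dots,K_n)$ has rate $\epsilon$.

Given $(S_m,H)$, let $\pi$ be the $P_{K\mid H}$-measure of $\{k:G(f_{H,k})\ge t\}$. The event $\{g\ge t,\ \iota\le\lambda\}$ has conditional probability at most $\min\{1,n\pi\}\le2(1-(1-\pi)^n)$. Therefore
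$$\mathbb P\{g\ge t,\ \iota\le\lambda\}\le2\,\mathbb P\Big\{\max_jG(f_{H,K_j})\ge t\Big\}.\tag{12}$$

**Step 2: A large gap needs a large $\iota$.** Put $c(t)=\max\{2,1/(1-t)\}$, so that $\kappa(c(t))=\max\{t,1/2\}$. Fix $\xi\in(0,1/2)$, and let
$$\mathcal T=\{1/2+i\xi:i=0,1,\dots\}\cap[1/2,1).$$
For each $t\in\mathcal T\cup\{\Lambda^{-2}\}$, apply (12) with $\lambda=(1-\xi)c(t)\Lambda$.

- For $t\in\mathcal T$, Theorem 2 bounds the right side by $\epsilon^{\xi-o(1)}$.
- For $t=\Lambda^{-2}$, Theorem 1 and Markov's inequality bound it by $C\Lambda^2\epsilon^{\xi/2}$.

The union of these finitely many events has probability $o(1/\Lambda)$.

Let $\iota'=\iota\,\mathbb I\{\iota\ge\Lambda\}$. Outside that union, suppose $g\ge\Lambda^{-2}$, and let $t$ be the largest of our thresholds not exceeding $g$. Then $\iota>(1-\xi)c(t)\Lambda\ge\Lambda$ and $g\le(1+2\xi)\kappa(c(t))$. Hence, everywhere outside the union,
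$$g\le\Lambda^{-2}+(1+2\xi)\,\kappa\Big(\frac{\iota'}{(1-\xi)\Lambda}\Big).$$

**Step 3: Averaging.** We have $\mathbb E\iota\le b$, $\mathbb Ee^{-\iota}\le1$ and $(1-1/\Lambda)\iota'\le\iota-1+e^{-\iota}$. Thus $\mathbb E\iota'\le b/(1-1/\Lambda)$. The function $\kappa$ is increasing and concave, with $\kappa(0)=0$. Jensen's inequality gives
$$\mathbb Eg\le o(1/\Lambda)+\frac{1+2\xi}{(1-\xi)(1-1/\Lambda)}\,\kappa(b/\Lambda).$$
For $b\ge1$ and small $\epsilon$, we have $\kappa(b/\Lambda)\ge1/(4\Lambda)$. Let $\epsilon\to0$, then $\xi\to0$, and use (2). ∎

## Appendix D. Proof of Theorem 4

Fix $q\in(0,1/2]$ and put $\beta=1/(1-q)\in(1,2]$. On a finite domain, let $\nu$ be the law of a random set $A$ that contains each point independently with probability $q$. Norms in this appendix are taken under $\nu$. The next lemma makes the examples work for all distributions at once.

**Lemma 3.** *For any $p$ and $k\ge0$, define*
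$$e_k(A)=q^{-k}\,\mathbb P\{Z_1,\dots,Z_k\text{ are distinct and lie in }A\}.$$
*Then $\|e_k\|_\beta\le C_q$, where $C_q$ depends only on $q$.*

*Proof.* Assume $k\ge1$, and put $w_z=kp(z)/q$. Extracting the coefficient of degree $k$ gives
$$e_k(A)=\frac{k!}{k^k}\int_{-\pi}^{\pi}e^{-ik\varphi}\prod_z\big(1+e^{i\varphi}w_z\mathbb I_A(z)\big)\,\frac{d\varphi}{2\pi}.\tag{13}$$

For $w\ge0$, let
$$F(w)=\log\|1+w\mathbb I_A(z)\|_\beta=\beta^{-1}\log\big(1-q+q(1+w)^\beta\big).$$
We claim that $F(w)<qw$ for $w>0$. The functions $1-q+q(1+w)^\beta$ and $e^{\beta qw}$ agree at zero. Since $\beta-1=\beta q$, their derivatives satisfy $q\beta(1+w)^{\beta-1}<q\beta e^{\beta qw}$, which proves the claim.

Also, $F(w)/w\to0$ as $w\to\infty$. So there is $\eta\in(0,1/2]$, depending only on $q$, such that $F(w)\le(1-2\eta)qw$ for all $w\ge1$. For $w\le1$, we use instead
$$|1+we^{i\varphi}|=\sqrt{(1+w)^2-2w(1-\cos\varphi)}\le1+w\Big(1-\frac{1-\cos\varphi}2\Big)$$
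together with the claim. In both cases,
$$\|1+e^{i\varphi}w\mathbb I_A(z)\|_\beta\le\exp\big(qw\,[1-\eta(1-\cos\varphi)]\big).$$

The factors in (13) are independent, and $\sum_zqw_z=k$. By Minkowski's inequality,
$$\|e_k\|_\beta\le\frac{k!\,e^k}{k^k}\int_{-\pi}^\pi e^{-\eta k(1-\cos\varphi)}\frac{d\varphi}{2\pi}\le e\sqrt k\cdot\frac C{\sqrt{\eta k}}.\qquad∎$$

Let $\mathcal D$ be the event that the observations are distinct. For $z$ in the support of $p$, define
$$d_z(A)=q^{-m}\,\mathbb P\{\mathcal D,\ S_m\subseteq A\mid Z_1=z\}.$$
Then $0\le d_z\le e_{m-1}/q$, so $\|d_z\|_\beta\le C_q/q$. Also, $\mathbb E_\nu d_z=\mathbb P\{\mathcal D\mid Z_1=z\}$.

**Part (a).** Take $q=1-t$, so that $\beta=1/t$. The algorithm draws $A_1,\dots,A_n$ i.i.d. from $\nu$ and $K$ uniformly from $[n]$. If $\mathcal D$ holds, it adds all the observations to $A_K$. It outputs $H=(A_1,\dots,A_n)$.

Let $p$ be arbitrary. The algorithm is symmetric in the observations. Given $Z_{trn}=z$, the density of $H$ with respect to $\nu^{\otimes n}$ is therefore
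$$1+\frac1n\sum_{j=1}^nr_z(A_j),\tag{14}$$
where $r_z=d_z-\mathbb E_\nu d_z$.

For independent centered variables and $1\le\beta\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum_jX_j|^\beta\le2\sum_j\mathbb E|X_j|^\beta$. So (14) differs from $1$ in $L^1$ by at most
$$2n^{1/\beta-1}\|r_z\|_\beta\le C_tn^{-(1-t)}.$$
The same bound holds for the average of (14) over $z$, which is the marginal density of $H$. The triangle inequality gives $\mathcal J(Z_{trn};H)\le C_tn^{-(1-t)}$ for every $p$.

Now let $p$ be uniform on $N$ points, and use the loss $\mathbb I_{A_K}$. Its expected empirical risk is at least $\mathbb P(\mathcal D)$, and its expected true risk is at most $q+m/N$. For large $N$, the difference is at least $t-\xi$.

**Part (b).** Take $q=1/2$ and $\beta=2$. Identify a set $A$ with the sign function $\chi_A=2\mathbb I_A-1$.

The algorithm draws the sets as before, and draws $K=(j,\tau)$ uniformly from $[n]\times\{-1,1\}$. If $\mathcal D$ holds, it overwrites each $\chi_{A_j}(Z_i)$ by $\tau$, independently with probability $2t$. It outputs the $n$ sets.

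On $\mathcal D$, the modified set has density $\prod_i(1+2t\tau\chi_A(Z_i))$. Averaging over $\tau$ removes the terms of odd degree. So (14) holds with
$$r_z(A)=\sum_{|T|\ge2\text{ even}}(2t)^{|T|}\,c_T\prod_{z'\in T}\chi_A(z'),\qquad c_T=\mathbb P\{\mathcal D,\ T\subseteq S_m\mid Z_1=z\}.$$
The numbers $c_T$ are the Fourier coefficients of $d_z$. By Parseval's identity,
$$\|r_z\|_2\le4t^2\|d_z\|_2\le Ct^2.$$
As in part (a), the algorithm has rate $Ct^2/\sqrt n$.

Under the uniform distribution on $N$ points, use the loss $\mathbb I\{\chi_{A_j}(\cdot)=\tau\}$. As $N\to\infty$, its expected empirical risk tends to $1/2+t$ and its expected true risk tends to $1/2$.

In both parts, $K$ may equivalently be drawn from its conditional law given $(S_m,H)$, so it is a side hypothesis. ∎

## Appendix E. Proof of Corollary 1

**Part 1.** If $n\le\epsilon^{-2}\le m$, then $\sqrt{n/m}\le\sqrt n\,\epsilon\le n^{1/4}\sqrt\epsilon$. The upper bound follows from (3) and Theorem 1, and it is trivial for larger $n$. For the lower bound, use Theorem 4(b) with $\lfloor n/2\rfloor$ sets and
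$$t=\min\Big\{\tfrac12,\ \lfloor n/2\rfloor^{1/4}\sqrt{\epsilon/C}\Big\}.$$

**Part 2.** The case $c<2$ follows from Part 1. If $c\ge2$ and $1-1/c<t<1$, the bound in Theorem 2 tends to zero. Hence $\limsup\mathcal R_m(\epsilon,n)\le1-1/c$.

If $c>2$ and $1/2\le t<1-1/c$, the rate in Theorem 4(a) is eventually below $\epsilon$. This gives the matching lower bound. For $n=\lceil\lambda\epsilon^{-2}\rceil$, use Theorem 4(a) with $t=1/2$ and $\lambda\ge C_{1/2}^2$.

**Part 3.** Keep $\Lambda$, $\xi$, $\mathcal T$ and $c(t)$ from Appendix C. Let $t$ be the largest element of $\mathcal T$ not exceeding $\max\{1/2,\kappa(b/\Lambda)\}$. Theorem 4(a) gives algorithms of rate $\epsilon$, with $\log n=c(t)\Lambda+O_\xi(1)$, for which the risk of $(H,K)$ is at least $t$ minus an arbitrarily small amount.

Using an independent coin, reveal $K$ with probability $\pi=\min\{1,b/\log n\}$, and output an erasure symbol otherwise. This costs at most $\pi\log n\le b$ nats. Using the zero loss on erasures shows that $\mathcal R^I_m(\epsilon,b)\ge\pi t$.

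If $b\le2\Lambda$, then $t=1/2$ and $\pi t\ge(1-o(1))\,b/(4\Lambda)$. If $b>2\Lambda$, then $\pi=1-o(1)$ and $t\ge(1-2\xi)\kappa(b/\Lambda)$. Both estimates are uniform in $b$, because $\mathcal T$ is finite. Letting $\xi\to0$ completes the proof. ∎
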